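# Nonnegative ReLU Networks of Any Width Learn at the Parametric Rate Without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-layer ReLU networks with nonnegative output weights and no biases, trained on $m$ Gaussian inputs in $\mathbb R^d$. The labels come from a teacher network with $k$ neurons and total weight $A$, and carry noise of level $\sigma$. We show that every student that fits the data as well as the teacher, whatever its width or norm, has squared error
$$\widetilde O\left(\sigma^2\,\frac{kd}{m}+A^2\,\frac{k^2d^3}{m^3}\right).$$
The teacher's neurons may be arbitrarily close together, and $k$ may exceed $d$. The first term is the rate for estimating $kd$ parameters. For $2\le k\le 2^{d-1}$, no estimator improves the second term uniformly over teachers, beyond logarithmic factors. The proof rests on a dimension-free inequality that bounds the transport distance between two sets of neurons by the distance between the functions they compute.

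## 1 Introduction

We study regression with networks of the form
$$f(x)=\sum_{j=1}^p a_j\max\{0,\langle w_j,x\rangle\},\qquad a_j\ge0,\tag{1}$$
when the labels are generated by a network of the same form with only $k$ neurons. A learner who knows $k$ has $kd$ parameters to estimate, and can aim for squared error of order $\sigma^2kd/m$. In practice, the width $p$ is chosen far larger than necessary, and often no penalty is applied.

Gamarnik, Kızıldağ and Zadik (2021) showed that such students still generalize: with nonnegative output weights, a small training error forces a bounded norm. A norm bound, however, does not distinguish a teacher with two neurons from one with infinitely many. Under label noise it gives squared error of order $m^{-1/2}$, and this exponent is essentially the best possible over a norm ball in high dimension (Parhi and Nowak, 2023).

This leaves open the statistical price of the extra width. *Does an unpenalized student of unlimited width learn a narrow teacher as quickly as a learner who is told $k$?*

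### 1.1 Contribution

We show that it does, up to logarithmic factors, for Gaussian inputs and every nonnegative teacher. To our knowledge, no bound of order $1/m$ under label noise was known for unpenalized students of unbounded width. The fast rates we know of restrict the student's width or add a penalty, and assume that the teacher's neurons are well separated or well conditioned.

Without noise, we determine the worst-case error of interpolation: it is $A^2k^2d^3/m^3$ up to logarithmic factors. We also show that every interpolator recovers the teacher's neurons, at rate $Akd/m$ in a transport distance.

The results are statistical. They apply to the output of any training procedure that reaches the teacher's loss, but they do not say how to reach it efficiently. We have not optimized the logarithmic factors.

### 1.2 Notation

The Euclidean norm is $|\cdot|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a function $g$, we write $\|g\|^2=\mathbb E\,g(x)^2$ with $x\sim\mathcal N(0,I_d)$. On the sample we write $\langle g,h\rangle_m=\frac1m\sum_i g(x_i)h(x_i)$, with norm $\|\cdot\|_m$, and use the same notation for vectors in $\mathbb R^m$. We set $\operatorname{sgn}(0)=1$.

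Throughout, $m\ge3$ and $L=\log m$. The letters $c,C$ denote positive absolute constants. **The notation $a\lesssim b$ means $a\le CL^Cb$.**

A *direction* is a unit vector up to sign. Directions carry the metric $\Delta(w,w')=\min\{|w-w'|,|w+w'|\}$. If $t=\langle w,w'\rangle$, then $|t|=1-\Delta^2/2$, so for integers $N\ge1$,
$$t^2\le e^{-\Delta^2},\qquad 1-t^2\ge\Delta^2/2,\qquad 1-t^{2N}\le N\Delta^2.\tag{2}$$
For a signed measure $\nu$ on directions, the *transport norm* is
$$\|\nu\|_W=\sup\Big\{\int\psi\,d\nu:\ |\psi|\le1,\ |\psi(w)-\psi(w')|\le\Delta(w,w')\Big\}.$$
This is the usual extension of the 1-Wasserstein distance to measures of unequal mass.

### 1.3 Related Work

*Norm-Based Bounds.* Bach (2017) obtained width-independent rates of order $m^{-1/2}$ for norm-constrained networks, including for targets with finitely many neurons. Gamarnik et al. (2021), the work closest to ours, removed the norm constraint for nonnegative output weights. Their assumptions on the inputs are much weaker than ours, but their bounds do not improve when the teacher is narrow.

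*Teacher–Student Analyses.* Akiyama and Suzuki (2021) recover orthogonal teachers using a sparsity penalty. Akiyama and Suzuki (2023) obtain a fast rate under noise for a well-conditioned teacher with $k\le d$ and a student of matching width. Zhou, Ge and Jin (2021) study the population loss of wider students when the teacher's neurons are separated. They show that the loss can be cubic in the angle between student and teacher neurons, and we use their decomposition of the residual in Section 5.4. Polynomial-time learners for nonnegative or nearly nonnegative teachers are also known, with larger polynomial sample sizes (Diakonikolas and Kane, 2024; arXiv:2612.46329).

*Positivity as Regularization.* Sign constraints can replace the $\ell_1$ penalty in sparse recovery (Bruckstein et al., 2008; Slawski and Hein, 2013). Semidefinite constraints can likewise replace the nuclear norm penalty in matrix sensing, which covers networks with quadratic activation (Kabanava et al., 2016; Geyer et al., 2020; Roddenberry et al., 2020). In those works the measurements fix the trace, and positivity turns this into control of the nuclear norm. Lemma 1 below applies that argument to an infinite sequence of moment matrices.

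*Shape-Constrained Regression.* In one dimension, least squares over convex functions adapts to the number of linear pieces (Guntuboyina and Sen, 2015; Bellec, 2018). In dimension five and above, it no longer attains the parametric rate (Kur et al., 2024). The networks (1) form a cone of convex functions for which adaptation survives in every dimension.

## 2 Nonnegative Teachers and Students

Since $\max\{0,t\}=(t+|t|)/2$, every network (1) can be written as
$$f_{v,\mu}(x)=\langle v,x\rangle+\int|\langle w,x\rangle|\,d\mu(w),\tag{3}$$
where $\mu$ is a finitely supported measure on directions. We work with this larger class, in which $v\in\mathbb R^d$ is arbitrary. The atoms of $\mu$ are the *neurons*, and their number is the *width*. The network is *nonnegative* if $\mu\ge0$, and its *weight* is then the total mass of $\mu$.

The inputs $x_1,\dots,x_m$ are i.i.d. $\mathcal N(0,I_d)$. A teacher $f^*=f_{v^*,\mu^*}$ produces the labels
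$$y_i=f^*(x_i)+\xi_i+\eta_i.$$
Conditionally on the inputs, the $\xi_i$ are independent and satisfy $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t$. The vector $\eta$ is arbitrary and accounts for misspecification or adversarial noise.

For a tolerance $\tau\ge0$, we consider the set of students
$$F_\tau=\big\{f\text{ a nonnegative network}:\ \|f-y\|_m^2\le\|f^*-y\|_m^2+\tau^2\big\}.$$
Neither the width nor the weight of a student is restricted.

### 2.1 Even One Neuron Is Not Pinned Down

Let $d\ge2$, let $f^*(x)=|\langle w,x\rangle|$ with $|w|=1$, and suppose there is no noise. For $b\perp w$, split the neuron in two:
$$f(x)=\tfrac12|\langle w+b,x\rangle|+\tfrac12|\langle w-b,x\rangle|=\max\{|\langle w,x\rangle|,|\langle b,x\rangle|\}.\tag{4}$$
If $b$ is small enough, this student interpolates the data. Its error is of order $|b|$ on a wedge of probability about $|b|$, so $\|f-f^*\|$ is of order $|b|^{3/2}$.

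Thus $F_0$ is never a single function, however large the sample. The question is how quickly it shrinks, and the exponent $3/2$ will govern the answer.

## 3 Main Result

**Theorem 1.** *There is an absolute constant $C$ such that, if $m\ge CkdL^C$, the following holds with probability at least $1-m^{-2}$. For all $A>0$, all nonnegative teachers of width at most $k$ and weight at most $A$, and all $\eta$ and $\tau$, every $f=f_{v,\mu}\in F_\tau$ satisfies*
$$\|f-f^*\|\le\varepsilon:=8\|\eta\|_m+4\tau+CL^C\left(\sigma\sqrt{\frac{kd}m}+Ak\Big(\frac dm\Big)^{3/2}\right).\tag{5}$$
*Moreover, $\|\mu-\mu^*\|_W\lesssim(kA\varepsilon^2)^{1/3}+\sqrt k\,\varepsilon$.*

We prove this in Section 5. The bound involves neither the angles between the teacher's neurons nor the smallest of their weights. Setting $\sigma$, $\eta$ and $\tau$ to zero gives the following.

**Corollary 1.** *In the setting of Theorem 1, every nonnegative network that interpolates noiseless labels satisfies*
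$$\|f-f^*\|^2\lesssim A^2\frac{k^2d^3}{m^3},\qquad\|\mu-\mu^*\|_W\lesssim A\frac{kd}m.$$

Corollary 1 holds for all teachers simultaneously. No guarantee of this kind can be substantially better, even for an estimator that knows $k$.

**Theorem 2.** *Let $2\le k\le2^{d-1}$, $A>0$ and $m\ge Ckd$. With probability at least $1-m^{-2}-e^{-kd/10}$, there are two networks $f_+,f_-$ of the form (1), each of width at most $k$ and weight at most $A$, that agree on $x_1,\dots,x_m$ and whose functions and measures satisfy*
$$\|f_+-f_-\|^2\gtrsim A^2\frac{k^2d^3}{m^3},\qquad\|\mu_+-\mu_-\|_W\gtrsim A\frac{kd}m.$$

The proof is in Section 6.

**Remark 1.** The class of nonnegative networks is invariant under invertible linear changes of variables. Also, the weight of $f^*$ equals $\sqrt{\pi/2}\,\mathbb Ef^*(x)$. Hence (5) holds for inputs $\mathcal N(0,\Sigma)$ with any unknown $\Sigma\succ0$, with $A=\sqrt{\pi/2}\,\mathbb Ef^*(x)$ and no dependence on the condition number of $\Sigma$.

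## 4 Applications

We record three consequences before turning to the proof.

### 4.1 Unpenalized Least Squares Attains the Parametric Rate

Suppose that $\eta=0$ and that the teacher has the form (1) with width $k$. For any $p\ge k$, a global minimizer $\hat f$ of the training loss over networks (1) of width $p$ lies in $F_0$. If also $m\ge(A/\sigma)\sqrt k\,d$, the noise term dominates in (5), and
$$\|\hat f-f^*\|^2\lesssim\sigma^2kd/m.$$
Near a teacher with pairwise nonparallel neurons, the width-$k$ networks form a regular model of dimension $kd$. Under Gaussian noise, $\sigma^2kd/m$ is therefore the classical local asymptotic minimax rate (van der Vaart, 1998, Chapter 8). Unlimited width costs only logarithmic factors.

### 4.2 Wide Teachers Are Learned Quickly When Their Weights Decay

**Proposition 1.** *Let $y_i=f_0(x_i)+\xi_i$, where $f_0$ is a nonnegative network whose neurons have masses $a_1\ge a_2\ge\cdots$ with sum $A$. Let $\hat f$ minimize the training loss over all nonnegative networks. With probability at least $1-m^{-2}$, for every $k$ with $m\ge CkdL^C$,*
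$$\|\hat f-f_0\|\lesssim\frac1{\sqrt k}\sum_{j>k}a_j+\sigma\sqrt{\frac{kd}m}+Ak\Big(\frac dm\Big)^{3/2}.$$

The estimator has no tuning parameter, yet it achieves the best of these bounds over $k$. The proof is in Appendix B.

### 4.3 Only the Student's Negative Neurons Need to Be Counted

**Proposition 2.** *With a larger constant $C$, Theorem 1 remains true for teachers and students with weights of both signs, under the following condition. The teacher has at most $k$ positive neurons, the student has at most $k$ negative neurons, and these neurons have total absolute mass at most $A$.*

This is proved along with Theorem 1. In particular, every bias-free teacher of width $k$ is learned at the rate (5) by students with arbitrarily many positive neurons. Some bound on the student's negative mass is necessary: the difference $f-f^*$ in (4) has just one negative neuron, vanishes on the data, and can be scaled up at will.

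## 5 Proof of Theorem 1

Let $\mathcal G(k,A)$ be the set of functions $g=f_{v,\nu}$ with $\nu=\nu_+-\nu_-$, where $\nu_\pm\ge0$ and $\nu_-$ has mass at most $A$ and is supported on $k$ directions $w_1,\dots,w_k$. The error $f-f^*$ of a student lies in this set. For $g\in\mathcal G(k,A)$, write
$$\rho(w)=\min_j\Delta(w,w_j),\qquad\varepsilon_0=Ak(d/m)^{3/2}.$$

We first bound the nuclear norms of the moment matrices of $\nu$ by $\|g\|$. From this we deduce that $\nu_+$ concentrates near the $w_j$, and then that $\nu$ is small in transport norm. The transport bound lets us compare $\|g\|$ with $\|g\|_m$. The concentration bound limits how well $g$ can correlate with the noise.

Sections 5.1 and 5.2 are deterministic. There, $m$ may be any number at least $\max\{k,3\}$.

### 5.1 Controlling the Moment Matrices

Define
$$M_\ell(\nu)=\int w^{\otimes\ell}(w^{\otimes\ell})^\top d\nu(w).$$
All these symmetric matrices have the same trace, the scalar $M_0=\int d\nu$.

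**Lemma 1.** *For $g\in\mathcal G(k,A)$, the mass of $\nu_+$ is at most $A+C\|g\|$, and*
$$\|M_N(\nu)\|_*\le C\sqrt k\,N^{3/4}\|g\|\qquad\text{for all }N\ge1.$$

*Proof.* For unit vectors with $\langle w,w'\rangle=t$, a standard Gaussian integral gives
$$\mathbb E|\langle w,x\rangle||\langle w',x\rangle|=H(t):=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{\ell\ge0}h_\ell t^{2\ell}.$$
Here $h_0=2/\pi$. Expanding $H''(t)=\frac2\pi(1-t^2)^{-1/2}$ shows that, for $\ell\ge1$,
$$h_\ell=\frac2\pi\binom{2\ell-2}{\ell-1}\frac{4^{1-\ell}}{2\ell(2\ell-1)}\ge c\,\ell^{-5/2}.$$
The odd and even parts of $g$ are orthogonal. We therefore obtain the tensor expansion of the risk (cf. Ge, Lee and Ma, 2018):
$$\|g\|^2=|v|^2+\sum_{\ell\ge0}h_\ell\|M_\ell\|_F^2.\tag{6}$$
In particular $|M_0|\le C\|g\|$, which proves the first claim.

By (6), some $\ell\in[N,2N)$ has $\|M_\ell\|_F\le CN^{3/4}\|g\|$. The matrix $M_\ell$ is a positive semidefinite matrix minus one of rank at most $k$, so it has at most $k$ negative eigenvalues. Its nuclear norm is its trace plus twice the sum of their absolute values. Hence
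$$\|M_\ell\|_*\le|M_0|+2\sqrt k\,\|M_\ell\|_F.$$
Finally, $M_N$ is a partial trace of $M_\ell$. Partial traces preserve both positivity and trace, so $\|M_N\|_*\le\|M_\ell\|_*$. ∎

**Lemma 2.** *For $g\in\mathcal G(k,A)$,*
$$\int\rho^{3/2}\,d\nu_+\lesssim\sqrt k\,\|g\|+Am^{-3/2}.$$

*Proof.* Fix $s\in(0,2]$. Put $N=\lceil4L/s^2\rceil$, $\phi(w)=w^{\otimes N}$ and $G=\sum_j\phi(w_j)\phi(w_j)^\top$. Let $P$ be the orthogonal projection onto the eigenspaces of $G$ with eigenvalue at least $m^{-2}$.

Since $\phi(w_j)\phi(w_j)^\top\preceq G$, we have $|(I-P)\phi(w_j)|^2\le m^{-2}$. Since $P\preceq m^2G$, any $w$ with $\rho(w)\ge s$ satisfies, by (2),
$$|P\phi(w)|^2\le m^2\sum_j\langle w,w_j\rangle^{2N}\le m^2ke^{-Ns^2}\le\tfrac12.$$
Therefore
$$\tfrac12\nu_+\{\rho\ge s\}-Am^{-2}\le\operatorname{tr}\big((I-P)M_N\big)\le\|M_N\|_*\lesssim\sqrt k\,s^{-3/2}\|g\|.$$
Integrate the resulting bound on $\nu_+\{\rho\ge s\}$ against $\frac32s^{1/2}\,ds$ over $[1/m,2]$. The remaining range $s<1/m$ contributes at most $m^{-3/2}(A+C\|g\|)$, by Lemma 1. ∎

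### 5.2 From Moments to Transport

Lemma 2 says that most of $\nu_+$ lies near the $w_j$. We now show that it is also correctly distributed among them.

**Proposition 3.** *For $g\in\mathcal G(k,A)$ and $\theta\in[1/m,1]$,*
$$\|\nu\|_W\lesssim\theta A+\sqrt{k/\theta}\,\|g\|.$$

*Proof.* **Step 1: moving the neurons.** Since $\rho\le\theta+\theta^{-1/2}\rho^{3/2}$, Lemmas 1 and 2 give
$$J:=\int\rho\,d\nu_+\lesssim\theta A+\sqrt{k/\theta}\,\|g\|.\tag{7}$$
Obtain $\nu'$ from $\nu$ by moving each atom of $\nu_+$ to a nearest $w_j$. Then $\|\nu-\nu'\|_W\le J$.

For unit vectors $\phi,\phi'$, we have $\|\phi\phi^\top-\phi'\phi'^\top\|_*=2\sqrt{1-\langle\phi,\phi'\rangle^2}$. Together with (2) and Lemma 1, this yields
$$\|M_N(\nu')\|_*\le C\sqrt k\,N^{3/4}\|g\|+2\sqrt N\,J.\tag{8}$$

**Step 2: an auxiliary experiment.** Under $\mathbb P_w$, let $\gamma_1,\gamma_2,\dots$ be i.i.d. with density $\langle w,\gamma\rangle^2$ relative to $\mathcal N(0,I_d)$. The first $N$ of them have joint density $\langle w^{\otimes N},\Gamma\rangle^2$, where $\Gamma=\gamma_1\otimes\cdots\otimes\gamma_N$. Under the standard Gaussian law, $\mathbb E\Gamma\Gamma^\top=I$. So for any bounded function $Z$ of $\gamma_1,\dots,\gamma_N$,
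$$\int\mathbb E_w[Z]\,d\nu'(w)=\mathbb E\big[Z\;\Gamma^\top M_N(\nu')\Gamma\big]\le\sup|Z|\cdot\|M_N(\nu')\|_*.\tag{9}$$

For a single observation, the Hellinger affinity between $\mathbb P_w$ and $\mathbb P_{w'}$ is $H(\langle w,w'\rangle)$. The coefficients $h_\ell$ are positive and sum to $H(1)=1$. By (2),
$$H(t)\le1-(1-h_0)(1-t^2)\le e^{-\Delta^2/6}.$$
Let $\hat w_s$ maximize the likelihood of the first $4^s$ observations over $\{w_1,\dots,w_k\}$. Markov's inequality, applied to the square root of the likelihood ratio, gives
$$\mathbb P_{w_i}(\hat w_s=w_j)\le\exp\big(-4^s\Delta(w_i,w_j)^2/6\big).$$
With $e_s=2^{-s}\sqrt{12L}$, it follows that $\mathbb P_{w_i}(\Delta(\hat w_s,w_i)>e_s)\le km^{-2}\le1/m$.

**Step 3: telescoping.** Choose $S\ge0$ with $\theta/2<2^{-S}\le\theta$. Let $\psi$ be a test function in the definition of $\|\cdot\|_W$. Put $Z_0=\psi(\hat w_0)$. For $1\le s\le S$, let $Z_s$ be $\psi(\hat w_s)-\psi(\hat w_{s-1})$ clipped to $[-3e_s,3e_s]$.

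Under $\mathbb P_{w_i}$, with probability at least $1-(S+1)/m$, each $\hat w_s$ with $s\le S$ is within $e_s$ of $w_i$. On that event no clipping occurs, so $\sum_sZ_s=\psi(\hat w_S)$. In every case $|\sum_sZ_s|\le2S+1$. Hence
$$\Big|\psi(w_i)-\sum_{s=0}^S\mathbb E_{w_i}Z_s\Big|\le e_S+\frac{2(S+1)^2}m\lesssim\theta.$$
The measure $\nu'$ is supported on the $w_i$ and has total variation at most $2A+C\|g\|$. Applying (8) and (9) with $N=4^s$,
$$\int\psi\,d\nu'\lesssim\theta(A+\|g\|)+\sum_{s=0}^S2^{-s}\big(\sqrt k\,2^{3s/2}\|g\|+2^sJ\big)\lesssim\theta A+\sqrt{k/\theta}\,\|g\|+J.$$
The claim now follows from (7). ∎

### 5.3 From the Sample to the Population

A *gated unit* is a function $x\mapsto\operatorname{sgn}(\langle w,x\rangle)\langle u,x\rangle$ with $w,u\in\mathbb R^d$. Its *size* is $|u|$. Linear functions are gated units, with $w=0$, and so are the functions $|\langle w,x\rangle|$. A *mixture* is an average with respect to a probability measure.

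All the randomness of the sample enters through the next lemma, which is proved in Appendix A.

**Lemma 3.** *Let $\Lambda=10\sqrt L$. With probability at least $1-m^{-2}$, the following statements hold.*

*(a) For every $|u|\le1$, the set $I_u=\{i:|\langle u,x_i\rangle|>\Lambda\}$ has at most $d/25$ elements, and $\sum_{i\in I_u}\langle u,x_i\rangle^2\le4d$.*

*(b) For every unit vector $w$ and every $t>0$, $\#\{i:|\langle w,x_i\rangle|\le t\}\lesssim mt+d$.*

*(c) Every mixture $h$ of gated units of size at most one satisfies $\|h\|-2\|h\|_m\lesssim\sqrt{d/m}$.*

*(d) For every $s\ge1$, every sum $h$ of $s$ gated units satisfies $\langle\xi,h\rangle_m\lesssim\sigma\sqrt{sd/m}\,\|h\|_m$.*

For the rest of this section we work on this event and assume $m\ge CkdL^C$.

**Lemma 4.** *Every $g\in\mathcal G(k,A)$ satisfies $\|g\|-4\|g\|_m\lesssim\varepsilon_0$.*

*Proof.* A test function for $\|\cdot\|_W$ defined on the finite support of $\nu$ extends to all directions with the same bounds. By finite-dimensional duality, $\nu$ therefore lies in $\|\nu\|_W$ times the convex hull of the measures $\pm\delta_w$ and $(\delta_w-\delta_{w'})/\Delta(w,w')$.

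Choose signs so that $|w-w'|=\Delta(w,w')$. For every $x$,
$$|\langle w,x\rangle|-|\langle w',x\rangle|=\int_0^1\operatorname{sgn}\big(\langle w'+t(w-w'),x\rangle\big)\langle w-w',x\rangle\,dt.$$
Thus $g$ is $|v|+\|\nu\|_W$ times a mixture of gated units of size at most one.

By (6), $|v|\le\|g\|$. Lemma 3(c) and Proposition 3 now give a number $K\ge1$ with $K\lesssim1$ such that, for all $\theta\in[1/m,1]$,
$$\|g\|\le2\|g\|_m+K\sqrt{d/m}\,\big(\theta A+\sqrt{k/\theta}\,\|g\|\big).$$
Take $\theta=4K^2kd/m$, which is admissible by the assumption on $m$. The coefficient of $\|g\|$ on the right is then $1/2$. Rearranging gives $\|g\|\le4\|g\|_m+8K^3\varepsilon_0$. ∎

### 5.4 Correlation with the Noise

**Lemma 5.** *Every $g\in\mathcal G(k,A)$ satisfies*
$$\langle\xi,g\rangle_m\lesssim\sigma\sqrt{kd/m}\,\big(\|g\|_m+\varepsilon_0\big).$$

*Proof.* For each atom $w$ of $\nu_+$, choose a nearest $w_j$, and choose the sign of $w$ so that $|w-w_j|=\rho(w)$. As in Zhou et al. (2021), linearize the neuron at $w_j$ and consider the remainder
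$$r_w(x)=|\langle w,x\rangle|-\operatorname{sgn}(\langle w_j,x\rangle)\langle w,x\rangle.$$
Collecting terms with the same gate gives $g=g_0+\int r_w\,d\nu_+$, where $g_0$ is a sum of $k+1$ gated units. Each $r_w$ is a sum of two gated units.

Write $w-w_j=\rho u$ with $|u|=1$. If $r_w(x)\ne0$, then $\langle w,x\rangle$ and $\langle w_j,x\rangle$ have different signs, so both are at most $\rho|\langle u,x\rangle|$ in absolute value. In that case $|r_w(x)|\le2\rho|\langle u,x\rangle|$. Treating the indices in $I_u$ separately and using Lemma 3(a) and (b),
$$m\|r_w\|_m^2\le4\rho^2\Big(4d+\Lambda^2\,\#\{i:|\langle w_j,x_i\rangle|\le\rho\Lambda\}\Big)\lesssim\rho^2(d+m\rho).$$
Hence $\|r_w\|_m\lesssim\rho^{3/2}+(d/m)^{3/2}$. By Lemmas 1 and 2,
$$R:=\int\|r_w\|_m\,d\nu_+\lesssim\sqrt k\,\|g\|+A(d/m)^{3/2}.\tag{10}$$

If $R=0$, then $g=g_0$ on the sample and Lemma 3(d) applies directly. Otherwise we use Maurey's sampling argument (Pisier, 1981). Draw $z_1,\dots,z_k$ independently from the probability measure $R^{-1}\|r_w\|_m\,d\nu_+(w)$, and set
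$$\tilde g=g_0+\frac Rk\sum_{l=1}^k\frac{r_{z_l}}{\|r_{z_l}\|_m}.$$
Taking expectations over this draw only, $\mathbb E\tilde g=g$ on the sample and $\mathbb E\|\tilde g\|_m^2\le\|g\|_m^2+R^2/k$. Every realization of $\tilde g$ is a sum of $3k+1$ gated units. By Lemma 3(d),
$$\langle\xi,g\rangle_m=\mathbb E\langle\xi,\tilde g\rangle_m\lesssim\sigma\sqrt{kd/m}\,\big(\|g\|_m+R/\sqrt k\big).$$
Finally, (10) and Lemma 4 give $R/\sqrt k\lesssim\|g\|_m+\varepsilon_0$. ∎

### 5.5 Concluding the Proof

Let $f\in F_\tau$ and $g=f-f^*\in\mathcal G(k,A)$. Expanding the inequality that defines $F_\tau$ and applying Lemma 5,
$$\|g\|_m^2\le2\langle\eta+\xi,g\rangle_m+\tau^2\le2\|\eta\|_m\|g\|_m+2\beta\big(\|g\|_m+\varepsilon_0\big)+\tau^2,$$
where $\beta\lesssim\sigma\sqrt{kd/m}$. Solving this quadratic inequality gives
$$\|g\|_m\le2\|\eta\|_m+\tau+3\beta+\varepsilon_0.$$
Lemma 4 then yields (5).

For the transport bound, apply Proposition 3 with $\theta=\min\{1,(k\varepsilon^2/A^2)^{1/3}\}$. This choice is admissible because $\varepsilon\ge\varepsilon_0$ implies $\theta\ge kd/m$. ∎

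The signs of the weights were used only to ensure that $g\in\mathcal G(k,A)$. Under the hypotheses of Proposition 2 we have $g\in\mathcal G(2k,A)$, so that proposition follows as well.

**Remark 2.** In convex geometry, the map from $\nu$ to $\int|\langle w,\cdot\rangle|\,d\nu$ is the cosine transform. General stability estimates for its inverse have Hölder exponents of order $1/d$ (Bourgain and Lindenstrauss, 1988). Proposition 3 gives the exponent $2/3$ in every dimension, up to logarithms, when one of the two measures has few atoms. Example (4) shows that this exponent cannot be increased.

## 6 Sharpness of the Interpolation Rate

We prove Theorem 2 using the Borsuk–Ulam theorem, a standard tool for lower bounds on nonlinear widths (DeVore, Howard and Micchelli, 1989).

**Lemma 6.** *Let $\Phi$ be a continuous odd map from a centered sphere in $\mathbb R^N$ to $\mathbb R^M$. If every value of $\Phi$ has fewer than $N$ nonzero entries, then $\Phi$ has a zero.*

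*Proof.* Let $V$ be an $(N-1)\times M$ Vandermonde matrix with distinct nodes. By the Borsuk–Ulam theorem, $V\Phi$ vanishes at some point. Any set of at most $N-1$ columns of $V$ is linearly independent, so $\Phi$ vanishes there too. ∎

### 6.1 Two Teachers Produce the Same Labels

Let $n=d-1$, write $x_i=(t_i,z_i)\in\mathbb R\times\mathbb R^n$, and put $\theta=kd/(900\Lambda m)$. The number of indices with $|t_i|\le9\theta\Lambda$ is binomial with mean at most $kd/100$. By the Chernoff bound, it is at most $kd/10$ except with probability $e^{-kd/10}$. We assume this, together with Lemma 3(a).

By a volume argument, the ball of radius $8$ in $\mathbb R^n$ contains $k\le2^n$ points $u_1,\dots,u_k$ at pairwise distance at least $4$. Consider the sphere of tuples $b=(b_1,\dots,b_k)\in\mathbb R^{kn}$ with $\sum_j|b_j|^2=k/4$, and set $\bar b_j=b_j/\max\{1,|b_j|\}$. Let $\Phi(b)$ consist of three groups of entries:

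1. the vector $\sum_jb_j$;
2. the vectors $b_j-\bar b_j$, for $j\le k$;
3. for each $i\le m$, the number
$$\sum_j\Big(|t_i+\theta\langle u_j+\bar b_j,z_i\rangle|-|t_i+\theta\langle u_j-\bar b_j,z_i\rangle|-2\theta\operatorname{sgn}(t_i)\langle\bar b_j,z_i\rangle\Big).$$

This map is continuous and odd. The first two groups have at most $n+n\lfloor k/4\rfloor\le kn/2$ nonzero entries.

The $i$th entry of the third group vanishes if $|t_i|>9\theta\Lambda$ and, for all $j$, both $|\langle u_j,z_i\rangle|\le8\Lambda$ and $|\langle\bar b_j,z_i\rangle|\le\Lambda$. This group therefore has at most $kd/10+2kd/25\le0.36\,kn$ nonzero entries.

By Lemma 6, $\Phi(b)=0$ for some $b$. In particular, $\sum_jb_j=0$ and $|b_j|\le1$ for all $j$. Define
$$p_j^\pm=\big(1,\ \theta(u_j\pm b_j)\big),\qquad f_\pm(x)=\frac Ak\sum_j\max\{0,\langle p_j^\pm,x\rangle\}.$$
The two networks have the same linear part, because $\sum_jb_j=0$. The third group of equations then says that they agree on every $x_i$.

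### 6.2 The Two Teachers Are Far Apart

The measure $\mu_\pm$ puts mass $A|p_j^\pm|/(2k)$ on the direction of $p_j^\pm$. Since $9\theta\le10^{-3}$, each network has weight at most $A$. For the same reason, the $\Delta$-distance between the directions of any two of the vectors $p_j^\pm$ is at least half the Euclidean distance between those vectors.

The point $u_j+b_j$ is at distance at least $2|b_j|$ from every point $u_l-b_l$. Testing against $\psi(w)=\min\{1,\Delta(w,\operatorname{supp}\mu_-)\}$ gives
$$\|\mu_+-\mu_-\|_W\ge\frac A{2k}\sum_j\theta|b_j|\ge\frac{A\theta}{2k}\sum_j|b_j|^2=\frac{A\theta}8.$$
This is the second bound in Theorem 2.

For the first, apply Proposition 3 with $m^2$ in place of $m$. For some $K\ge1$ with $K\lesssim1$, and all $\theta'\in[m^{-2},1]$,
$$A\theta/8\le K\big(\theta'A+\sqrt{k/\theta'}\,\|f_+-f_-\|\big).$$
The choice $\theta'=\theta/(16K)$ is admissible once $m$ exceeds an absolute constant. It yields
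$$\|f_+-f_-\|\ge A\theta'^{3/2}/\sqrt k\gtrsim Ak(d/m)^{3/2}.\qquad∎$$

## 7 Conclusion

For Gaussian inputs, a sign constraint on the output layer is statistically as effective as knowing the teacher's width, up to logarithmic factors. Every student that reaches the teacher's training loss attains the parametric rate under noise, and every interpolator attains the optimal uniform rate without noise. Neither conclusion requires the teacher's neurons to be separated.

Two questions remain. The teachers in Theorem 2 depend on the inputs, so the factor $k^2$ may be improvable for a teacher fixed in advance. Also, the expansion (6) relies on rotational invariance, and we do not know which other input distributions admit an analogue of Lemma 1.

## Appendix

### A Proof of Lemma 3

We show that each of the four statements fails with probability at most $2m^{-4}$. This suffices because $m\ge3$.

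**(a)** Let $X_I$ be the matrix with rows $x_i$, $i\in I$. Its operator norm exceeds $\sqrt d+\sqrt{|I|}+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt{10|I|L}$ and a union bound over nonempty $I$. Outside an event of probability $\sum_{s\ge1}m^{-4s}\le2m^{-4}$,
$$\|X_I\|_{\mathrm{op}}\le\sqrt d+\tfrac12\Lambda\sqrt{|I|}\qquad\text{for all }I.$$
For $I=I_u$ we also have $\Lambda\sqrt{|I|}\le|X_Iu|$. Combining the two bounds gives $|X_Iu|\le2\sqrt d$, and hence $|I|\le4d/\Lambda^2\le d/25$.

**(b)** We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi, 2005, Section 5.1). For a class of VC dimension $D$, with probability at least $1-\delta$, every set $B$ in the class contains at most $2m\,\mathbb P(B)+C(DL+\log(1/\delta))$ sample points. Slabs have VC dimension $O(d)$, and $\mathbb P(|\langle w,x\rangle|\le t)\le t$. Take $\delta=m^{-4}$.

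**(c)** We use Theorem 1 of Srebro, Sridharan and Tewari (2010), specialized to the squared loss with zero labels. Let $\mathcal H$ be a class of functions bounded by $\Lambda$, whose empirical Rademacher complexity is at most $\mathcal R$ on every set of $m$ points. Then, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy
$$\|h\|^2\le2\|h\|_m^2+C\Big(L^3\mathcal R^2+\frac{\Lambda^2\log(1/\delta)}m\Big).\tag{11}$$

Given a mixture $h$ of gated units of size at most one, obtain $\bar h$ by clipping each factor $\langle u,x\rangle$ to $[-\Lambda,\Lambda]$. The Gaussian tail bound and part (a) give
$$\|h-\bar h\|\le1/m,\qquad\|h-\bar h\|_m\le2\sqrt{d/m}.\tag{12}$$

The class of all such $\bar h$ has the same Rademacher complexity as the class of single clipped units. Fix any $m$ points, and round each clipped factor down to a multiple of $\Lambda/m$. The rounded values are determined by the signs of the $\langle w,x_i\rangle$ and by the comparisons of each $\langle u,x_i\rangle$ with $2m+1$ levels. By Sauer's lemma, there are at most $(m+1)^d(3m^2+1)^{d+1}$ possible vectors of rounded values. Massart's finite class lemma then gives $\mathcal R\lesssim\sqrt{d/m}$.

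Apply (11) to $\bar h$ with $\delta=m^{-4}$, and use (12). This proves (c) whenever (a) holds.

**(d)** Condition on the inputs. A gate has at most $(m+1)^d$ sign patterns on the sample. The value vectors of sums of $s$ gated units therefore lie in a union of at most $(m+1)^{sd}$ subspaces of $\mathbb R^m$, each of dimension at most $sd$.

The unit sphere of each subspace has a $\frac12$-net of size at most $5^{sd}$. The supremum of a linear form over that sphere is at most twice its maximum over the net. For a unit vector $e$, we have $\mathbb P(\sum_i\xi_ie_i>\sigma t)\le e^{-t^2/2}$. Take $t=C\sqrt{sdL}$ and a union bound over net points, subspaces and $s\ge1$. ∎

### B Proof of Proposition 1

Work on the event of Lemma 3, which depends neither on $k$ nor on the teacher. Let $T=\sum_{j>k}a_j$. Keep the linear term and the $k$ heaviest neurons of $f_0$. If $T>0$, replace the other neurons by $k$ independent draws, choosing neuron $j$ with probability $a_j/T$ and giving each draw mass $T/k$. Call the resulting network $f^*$.

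This network is an unbiased estimate of $f_0$. For each unit vector $w$, we have $\|\langle w,\cdot\rangle\|=1$, and $\|\langle w,\cdot\rangle\|_m^2\le\Lambda^2+4d/m$ by Lemma 3(a). Some realization therefore satisfies
$$\|f^*-f_0\|^2+\|f^*-f_0\|_m^2\lesssim T^2/k.$$
It has width at most $2k$ and weight $A$. Regard it as the teacher, with $\eta_i=f_0(x_i)-f^*(x_i)$. Then $\hat f\in F_0$, and the claim follows from (5) and the triangle inequality. ∎
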